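# Complexity of Probabilistic Disambiguation under a Fixed Treebank: Every NP Degree Occurs, and Hardness Can Survive Every Positive Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how hard it can be to compute the exact Most Probable Parse (MPP) when the grammar is fixed and consists of all fragments of a treebank, as in Data Oriented Parsing (DOP). It proves two results.

First, there is a treebank in which the frequency of a single tree can be set so that, under relative-frequency probabilities, computing the MPP is polynomial-time equivalent to any prescribed NP optimization problem. If P ≠ NP, it follows that some DOP grammars are neither tractable nor NP-complete, and that tractability is undecidable.

Second, there is a treebank of 19 trees for which the MPP decision problem is NP-complete under every assignment of positive rational probabilities to its fragments. The same holds for the Most Probable Sentence (MPS) of a word-graph under a context-free grammar with 19 productions.

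## 1 Motivation

Sima'an (1996) proved that computing the MPP under a Stochastic Tree-Substitution Grammar (STSG) is NP-hard. His reduction builds a new grammar for each formula, with elementary-trees and probabilities chosen to fit it. A DOP grammar (Bod, 1992; 1995) arises differently. It is extracted once, it contains *every* fragment of a treebank, and its probabilities come from an estimator. The result therefore leaves two questions open:

1. Which treebanks give a grammar that can be disambiguated efficiently?
2. When a treebank does not, can other probabilities repair it?

The second question is prompted by Sima'an's closing discussion, which attributes the hardness to the probabilistic model and considers adjusting the probabilities.

The later hardness results of Casacuberta and de la Higuera (2000), Lyngsø and Pedersen (2002) and Matsuzaki et al. (2005) also take the model as input. The closest work to ours is that of Brejová et al. (2007), continued by Nánási et al. (2012). It gives fixed hidden Markov models, with specially chosen probabilities, whose decoding is NP-hard. On the positive side, Brejová et al. and Chappelier and Rajman (2001) give sufficient conditions for polynomial-time decoding. One might hope to extend the two sides until they meet in a classification.

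We show that, unless P = NP, they cannot meet. Fixed DOP grammars realize *all* the degrees of difficulty in NP. There is one whose MPP problem is equivalent to graph isomorphism, and another that is equivalent to factoring. Proving this takes more than a hardness reduction, because the grammar must also be *no harder* than the prescribed problem, on all sentences. For the second question, we give a treebank on which every positive choice of probabilities is hard. There the sentence itself does the numerical tuning that earlier reductions do in the grammar. To our knowledge, neither result was known even for arbitrary fixed STSGs.

Several ingredients are borrowed. Comparing strings through their numerical values is classical for probabilistic automata (Paz, 1971), and Rote (2024) places the instance in the start vector of a fixed automaton. The passage to positive matrices follows Turakainen (1969). Feder and Vardi (1998) and Bodirsky and Grohe (2008) exclude dichotomies in other settings by realizing all of NP. Our second proof uses matching sums (Heilmann and Lieb, 1972). It resembles the precise tree gadgets of Bezáková et al. (2021) and the PARTITION reductions of de Campos (2011).

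Section 2 gives the definitions and states the results. Section 3 contains the proofs, and Section 4 discusses their meaning and limits.

## 2 Preliminaries

### 2.1 Treebanks and their grammars

A **treebank** is a finite multiset of trees with root $S$, non-terminal internal nodes and terminal leaves. A **rule** is a node together with its children. A **fragment** is a connected, non-empty set of rules of a tree, and its non-terminal leaves are **open**.

An **STSG** is a finite set of fragments (elementary-trees) with rational probabilities that sum to 1 for each root label. A **derivation** of a parse is a way of cutting it at non-terminal nodes into elementary-trees. Its probability is the product of theirs. The probability $P$ of a parse is the sum over its derivations, and that of a sentence is the sum over its parses.

The grammar $\mathrm{DOP}(T)$ contains all fragments of the treebank $T$. A fragment $\pi$ with root label $X$ has probability $\mathrm{count}(\pi)/Z_X$. Here $\mathrm{count}(\pi)$ is its number of occurrences in $T$, and $Z_X$ is the total count of fragments with root label $X$.

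A **word-graph** is a product $Q_1\times\dots\times Q_n$ of sets of terminals.

### 2.2 The problems

In the following problems the grammar $G$ is fixed, and the input includes a rational $p>0$.

- **MPP**($G$): does a given sentence have a parse of probability at least $p$?
- **MPPWG**($G$): does some sentence of a given word-graph have such a parse?
- **MPS**($G$): does some sentence of a given word-graph have probability at least $p$?

In all our grammars every rule contains a terminal. Parses then have linear size, and probabilities can be computed by dynamic programming, so the three problems are in NP.

An **NP optimization problem** is a polynomial-time function $F(x,v)\in\mathbb N$ of binary strings, together with a polynomial $q$. To *solve* $F$ on input $x$ is to find a $v$ with $|v|\le q(|x|)$ that attains the maximum $\mathrm{OPT}(x)$ of $F(x,v)$ over such $v$. The *threshold problem* asks whether $\mathrm{OPT}(x)\ge k$, given $x$ and $k$. NP search and decision problems are the case $F\in\{0,1\}$.

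Computing the MPP under a fixed grammar with a terminal in every rule is itself such a problem, after clearing denominators. Our first theorem is the converse.

**Theorem 1.** *There are a treebank $T$ and a tree $t$, both right-linear, with the following property. Let $G_m$ be the DOP grammar of $T$ plus $m$ copies of $t$. From any NP optimization problem $F$, given by a polynomially clocked machine, one can compute an $m$ such that:*

1. *computing an MPP under $G_m$, from a sentence or from a word-graph, is polynomial-time equivalent to solving $F$;*
2. *MPP($G_m$), MPPWG($G_m$) and the threshold problem of $F$ are equivalent under polynomial-time many-one reductions.*

**Corollary 2.** *Every language in NP, other than the empty and the full language, is polynomial-time many-one equivalent to some MPP($G_m$). If P ≠ NP, then some MPP($G_m$) is neither in P nor NP-complete, and $\{m:\mathrm{MPP}(G_m)\in\mathrm P\}$ is $\Sigma^0_2$-complete.*

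**Theorem 3.** *There is a treebank of 19 trees such that MPP($G$) and MPPWG($G$) are NP-complete for every STSG $G$ obtained by giving positive rational probabilities to all of its fragments.*

## 3 Complexity under a fixed treebank

### 3.1 From optimization problems to matrix products

Let $V_1,V_2,\dots$ enumerate the deterministic one-tape machines that read a string over $\{0,1,\square\}$ and output a natural number. The symbol $\square$ is not the blank. Fix a deterministic one-tape universal machine $U$ which simulates $V_e(u)$ on input $u\star^e$. There is an absolute integer $D\ge2$ such that, whenever $V_e$ runs in quadratic time, $U$ halts in $O(|u|^{D-1})$ steps. The hidden constant may depend on $e$. We let $U$ write its output in binary with two reserved symbols, and we regard a halted configuration as its own successor.

**Annotations.** An annotation is a non-empty string in which each letter carries a *visible* symbol from $\{0,1,\square\}$. There are two kinds, over disjoint alphabets.

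An *idle* annotation is any visible string with one extra bit on each letter.

A *table* is a concatenation of at least two rows, subject to these conditions:

- Each row has two tracks of equal length. The upper track is a configuration of $U$, padded with blanks, and the lower track is its successor.
- The last letter of each row is marked. The letters of the first and last rows are marked as such.
- The first upper track is the initial configuration for some input $u\star^y$, and the last lower track is halted.
- The visible string is $x\square\cdots\square$, where $x$ is the longest binary prefix of $u$.

Consecutive rows are not required to agree, so the annotations form a regular language. For a table $w$ define:

- $y$ and $s$: the numbers of stars and of non-blank cells in the first upper track;
- $\mathit{width}$ and $\mathit{rows}$: the length of the first row and the number of rows;
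- $\mathit{up}$: the upper tracks of all rows but the first, read as one number;
- $\mathit{low}$: the lower tracks of all rows but the last, read as one number;
- $\mathit{out}$: the binary number formed by the reserved symbols in the last lower track.

In $\mathit{up}$ and $\mathit{low}$ we use a fixed base, with a different non-zero digit for each combination of track symbol and row-end mark. For an idle annotation, $y$ is the number of extra bits equal to 1, and the other quantities are 0. Put

$$\mathit{err}=(\mathit{up}-\mathit{low})^2+(\mathit{width}-s^D)^2+(\mathit{rows}-s^D)^2,$$

$$g_0(w)=\mathit{out}-2^{|w|}(y^2+\mathit{err}),\qquad g_1(w)=2^{|w|}\cdot 2y.$$

None of this depends on $F$.

Given $F$, choose an integer $c$ such that $(|x|+2)^c$ bounds both $|x|+1+q(|x|)$ and the one-tape time needed to compute $F(x,v)$. Let $V_e$ be a machine that outputs $F(x,v)$ if

$$u=x\square v\square\cdots\square,\qquad |v|\le q(|x|),\qquad |u|\ge(|x|+2)^c,$$

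and outputs 0 otherwise. The final run of squares may be empty. Because of the padding, $V_e$ can be taken to run in time $O(|u|^2)$. The index $e\geq1$ is computable from $F$.

Call a visible string of length $n$ **live for $x$** if it equals $x\square^{n-|x|}$ and $n=s^{2D}$ for an integer $s\ge e+(|x|+2)^c$.

**Lemma 4.** *Let $\xi$ be a visible string of sufficiently large length $n$. The maximum of $g_0+eg_1$ over the annotations of $\xi$ is $2^ne^2+\mathrm{OPT}(x)$ if $\xi$ is live for $x$. In this case an optimal annotation and an optimal $v$ can each be computed from the other in polynomial time. If $\xi$ is not live, the maximum is $2^ne^2$ and is attained by any idle annotation with $y=e$.*

*Proof.* We have

$$g_0+eg_1=2^n\bigl(e^2-(y-e)^2-\mathit{err}\bigr)+\mathit{out},\qquad 0\le \mathit{out}<2^n.$$

An idle annotation with $y=e$ scores $2^ne^2$. Any annotation with $y\ne e$ or $\mathit{err}\ne0$ scores less.

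Consider a table with $y=e$ and $\mathit{err}=0$. Each lower track equals the next upper track. So the table is a true computation of $U$ on some $u\star^e$, with $s^D$ rows of length $s^D$. Hence $n=s^{2D}$, $|u|=s-e$ and $\mathit{out}=V_e(u)$. This output is non-zero only if $\xi$ is live, and then it equals $F(x,v)$ for the $v$ written in the first row.

Conversely, let $\xi$ be live. Every admissible $v$ fits into such a $u$. For large $s$ the computation takes $O(s^{D-1})$ steps, so it fits into the table. Finally, if an optimal annotation has $\mathit{out}=0$, then every admissible $v$ is optimal. ∎

**Positive matrices.** Each of $y$, $s$, $\mathit{width}$, $\mathit{rows}$, $\mathit{up}$, $\mathit{low}$, $\mathit{out}$ and $2^{|w|}$ is computed by scanning $w$ and applying an affine map determined by the current letter. Each is therefore a product of $2\times2$ matrices between fixed vectors. Sums and products of such functions are obtained by direct sums and Kronecker products. So there are integer matrices $N_a$ of some size $K-1\geq1$, and vectors $\lambda_0,\lambda_1,\rho$, with

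$$g_i(w)=\lambda_iN_{w_1}\cdots N_{w_n}\rho\qquad(i=0,1).$$

Take a deterministic automaton for the annotations. Call its transitions **types**, and add two further types $\iota$ and $\phi$. Join two transitions by an edge if they can be taken consecutively. Also join $\iota$ to the initial transitions, and the accepting transitions to $\phi$. Annotations then correspond bijectively to paths $\iota,\sigma^1,\dots,\sigma^n,\phi$. Each transition inherits the matrix of its letter, and $N_\phi=I$.

Let $B$ be a rational $K\times K$ matrix whose first column is all ones and whose other columns form a basis of the vectors with sum zero. The first row of $B^{-1}$ is then $(1/K,\dots,1/K)$. Put

$$M_\sigma=B\begin{pmatrix}1&0\\0&\varepsilon N_\sigma\end{pmatrix}B^{-1},\qquad \alpha_i=(1,\varepsilon\lambda_i)B^{-1},\qquad \beta=B\binom{1}{\varepsilon\rho}.$$

All entries are positive at $\varepsilon=0$. Fix a rational $\varepsilon>0$ for which they remain positive. Then

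$$\alpha_iM_{\sigma^1}\cdots M_{\sigma^n}M_\phi\beta=1+\varepsilon^{n+3}g_i(w).\tag{1}$$

### 3.2 From matrix products to a treebank

Two difficulties remain. A treebank that contains a fragment also contains all its sub-fragments, and these contribute derivations. The grammar also generates unintended sentences, which must not be harder than $F$.

**Reduction.** For each type $\sigma$ take non-terminals $\sigma_1,\dots,\sigma_K$, which form its *block*. Let $h(\sigma)$ be the visible symbol of $\sigma$, with $h(\iota)={\vdash}$ and $h(\phi)={\dashv}$. The intended rules are

$$S\to{\vdash}A,\qquad A\to{\vdash}\iota_1,\qquad \sigma_i\to h(\sigma)\,\sigma_{i+1},\qquad \sigma_K\to h(\sigma)\,\tau_1,\qquad \phi_K\to{\dashv},$$

for $i<K$ and for each edge from $\sigma$ to $\tau$. A sentence is **well-formed** if it equals

$${\vdash}^{K+2}\,\xi_1^K\cdots\xi_n^K\,{\dashv}^K$$

for a non-empty visible string $\xi$. Its parses by these rules correspond bijectively to the annotations of $\xi$.

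Let $H$ be the $K\times K$ matrix with entry $\eta$ at every place above the diagonal and 0 elsewhere. Define three kinds of fragments, called **links**, with the following weights.

| Link $\pi$ | Weight $\mathrm{wt}(\pi)$ |
|---|---|
| from $\sigma_i$ to an open $\sigma_j$ in the same block ($i<j$) | $\eta$ |
| from $\sigma_i$ to an open $\tau_j$ in the next block | $((I-H)M_\tau)_{ij}$ |
| from $\phi_i$ to the end of the parse | $((I-H)\beta)_i$ |

Fix a rational $\eta>0$ small enough to make all weights positive. *Every sub-fragment of a link is a link.*

No link passes over an entire block. The ways of going from the first cut in a block to the last have total weight $I+H+H^2+\dots=(I-H)^{-1}$, and this cancels the factor $I-H$ in the next link. Consequently, the ways of cutting the part of a parse below $\iota_j$ into links have total weight exactly

$$\bigl(M_{\sigma^1}\cdots M_{\sigma^n}M_\phi\beta\bigr)_j.\tag{2}$$

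Introduce two more terminals, $\dagger$ and $\ddagger$. To **close** a fragment is to expand each open node $X$ by $X\to\ddagger$. To **wrap** a fragment with root $X$ is to close it and place it under $S\to\dagger X$. The tree $t$ of Theorem 1 is the closure of $S\to{\vdash}A$.

The first part of $T$ takes care of unintended sentences. Take a deterministic automaton for the strings, over all our terminals, that are not well-formed, and use its states as new non-terminals. For each transition from $Y$ to $Y'$ on $a$, put into $T$:

- the wrapped rule $Y\to aY'$;
- the closed rule $S\to aY'$, if $Y$ is initial;
- the wrapped rule $Y\to a$, if $Y'$ is accepting.

Call a parse that uses these non-terminals a **fallback** parse. Its sentence is accepted by the automaton, or begins with $\dagger$, or ends with $\ddagger$. So a sentence of length at least 2 has a fallback parse exactly when it is not well-formed. Let $\kappa>0$ be the least DOP probability of a fragment rooted at one of these non-terminals. No tree added later changes $\kappa$.

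**Deriving the frequencies.** Write $|\pi|$ for the number of rules of $\pi$, and $\mathrm{occ}(\pi,\pi')$ for the number of its occurrences in $\pi'$. Going from the longest links to the shortest, define polynomials

$$f_\pi(z)=\mathrm{wt}(\pi)z^{|\pi|}-\sum_{|\pi'|>|\pi|}\mathrm{occ}(\pi,\pi')f_{\pi'}(z).$$

The lowest term of $f_\pi$ is $\mathrm{wt}(\pi)z^{|\pi|}$. Let $W\geq1$ bound all weights, and choose an integer $r$ with $r\alpha_1>2\alpha_0$ entrywise. Now fix a rational $z>0$ so small that:

1. $z^j\alpha_{0j}$ and $z^j(r\alpha_{1j}-2\alpha_{0j})$ both decrease with $j$;
2. every $f_\pi(z)$ is positive, and $(2K+1)^2\sum_\pi f_\pi(z)<1$;
3. $2zW<\kappa$.

We first set the counts at the top of a parse. Choose a positive integer $Q$ that makes

$$a_j=Qz^j\alpha_{0j}\quad\text{and}\quad b_j=Qz^j(r\alpha_{1j}-2\alpha_{0j})$$

integers for $j\le K$, and put $a_{K+1}=b_{K+1}=0$. Let $\pi^S_j$ be the fragment that runs from $S$ through $A$ to an open $\iota_j$, and let $\pi^A_j$ be its part from $A$ downwards. Add $a_j-a_{j+1}$ closed copies of $\pi_j^S$ and $b_j-b_{j+1}$ wrapped copies of $\pi_j^A$. This gives

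$$\mathrm{count}(\pi^S_j)=a_j,\qquad\mathrm{count}(\pi^A_j)=a_j+b_j,\qquad \mathrm{count}(S\to{\vdash}A)=a_1.$$

Then add wrapped copies of $A\to\ddagger$ until $Z_A=a_1+rE$ for some integer $E\ge a_1$.

Next we set the counts of the links. Let $Z$ be a large common multiple of the denominators of the numbers $z^{|\pi|}\mathrm{wt}(\pi)$. Going from the longest links to the shortest, add wrapped copies of each link $\pi$ until

$$\mathrm{count}(\pi)=Zz^{|\pi|}\mathrm{wt}(\pi).$$

As $Z$ grows, the number of copies needed is $Zf_\pi(z)+O(1)$, which is positive for large $Z$. A wrapped link has at most $2K+1$ rules, hence at most $(2K+1)^2$ fragments. By condition 2, every $Z_{\sigma_i}$ is therefore still below $Z$ when $Z$ is large. Add wrapped copies of $\sigma_i\to\ddagger$ until $Z_{\sigma_i}=Z$.

This completes $T$, which does not depend on $F$. In every $G_m$, a link $\pi$ has probability $z^{|\pi|}\mathrm{wt}(\pi)$.

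Given $F$, and hence $e$, set

$$m=eE-a_1.$$

After $m$ copies of $t$ are added, the rule $S\to{\vdash}A$ has count $eE$, and $Z_A=(r+e)E$. A derivation whose first cut in the block of $\iota$ is at $\iota_j$ begins either with $\pi_j^S$, or with $S\to{\vdash}A$ followed by $\pi_j^A$. These two beginnings have total probability

$$\frac1{Z_S}\Bigl(a_j+\frac{e}{r+e}(a_j+b_j)\Bigr)=Cz^j(\alpha_0+e\alpha_1)_j,\qquad C=\frac{rQ}{(r+e)Z_S}.$$

Fragments containing $\dagger$ or $\ddagger$ cannot be used for a well-formed sentence, so all the remaining pieces are links. Together they have $(n+2)K+1-j$ rules. By (1) and (2), the parse that corresponds to an annotation $w$ has probability

$$P=Cz^{(n+2)K+1}\Bigl(1+e+\varepsilon^{n+3}\bigl(g_0(w)+eg_1(w)\bigr)\Bigr).\tag{3}$$

**The other inputs are easy.** Suppose a word-graph of length $N$ contains a sentence that is not well-formed. For $N\geq 2$ it has a fallback parse, of probability at least $\kappa^N/Z_S$.

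A non-fallback parse has at most $2^N$ derivations. In each of them, every piece has at most $2K+1$ rules, and all pieces except possibly the first two and the last are links. So its probability is at most $2^N(zW)^{N-6K-3}$. By condition 3, the MPP is a fallback parse once $N$ is large.

For $N\ge5$, the only pieces of a fallback parse that can have more than one rule are its first two rules and its last two. Its probability is thus a product of one factor for each of these two pairs and one factor for every other rule. The Viterbi algorithm maximizes this over the word-graph in polynomial time.

Two different well-formed sentences of equal length differ in at least $K\ge2$ positions. A word-graph with more than one sentence contains two that differ in only one position, so it falls under the case just treated. Inputs of bounded length can be tabulated. The only inputs left are single, long, well-formed sentences.

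**The reductions preserve answers.** By (3), the MPPs of such a sentence are its optimal annotations.

*From disambiguation to $F$.* If the visible string is not live, Lemma 4 gives an MPP directly. If it is live for $x$, one solution of $F$ on $x$ gives an MPP, and (3) converts a threshold on $P$ into a threshold on $\mathrm{OPT}(x)$. For the many-one reduction, inputs that were solved directly are mapped to a fixed Yes or No instance.

*From $F$ to disambiguation.* Given $x$, take $s=e+(|x|+2)^c$, increased if necessary to the constant required by Lemma 4. Output the well-formed sentence for $x\square^{s^{2D}-|x|}$. Any MPP of it yields an optimal $v$, and (3) converts the threshold.

The grammar is fixed, so all these strings and numbers have polynomial length and are computed in polynomial time. This proves Theorem 1. ∎

### 3.3 No dichotomy and no test for tractability

The first claim of Corollary 2 is Theorem 1 for $F\in\{0,1\}$. If P ≠ NP, some language in NP is neither in P nor NP-complete (Ladner, 1975), which gives the second claim.

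The condition MPP($G_m$) ∈ P says that some clocked polynomial-time machine is correct on all inputs, so it is $\Sigma_2^0$. For hardness we reduce from the $\Sigma^0_2$-complete problem of whether the $i$th recursively enumerable set $W_i$ is finite (Soare, 1987).

Use Ladner's delayed diagonalization to define $L_i\in\mathrm{NP}$, uniformly in $i$. The input lengths are divided into stages, and at length $n$ we spend $n$ steps checking whether the current stage may end.

- During stage $2j$, $L_i$ agrees with SAT. The stage ends when a shorter input is found on which the $j$th clocked polynomial-time machine disagrees with $L_i$.
- During stage $2j+1$, $L_i$ has no members. The stage ends when $j$ elements of $W_i$ have been found.

Every even stage that is reached ends, since otherwise SAT would be in P. If $W_i$ is finite, some odd stage lasts forever, and $L_i$ is finite. If $W_i$ is infinite, all stages end, and $L_i\notin\mathrm P$. Theorem 1 computes from $i$ an $m$ such that MPP($G_m$) ∈ P exactly when $L_i\in\mathrm P$. ∎

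### 3.4 PARTITION to MPP, for all positive probabilities

We now prove Theorem 3, with fresh notation. PARTITION asks, for positive integers $a_1,\dots,a_n$ written in binary, whether $\sum_i a_i\zeta_i=0$ for some signs $\zeta_i=\pm1$. It is NP-complete (Karp, 1972).

**The treebank.** The non-terminals are $S,X,Y_+,Y_-$. Take the following 14 rules:

$$S\to{\vdash}X,\qquad X\to\bullet XX\mid \mathtt 0\mid \mathtt 1\mid \mathtt bY_+\mid \mathtt bY_-,\qquad Y_\pm\to \mathtt aY_\pm\mid \mathtt cY_\pm\mid \mathtt fY_\mp\mid \mathtt d.$$

Take also five fragments of two rules each, called **pairs**.

| Upper rule | Child | Lower rule | Activity |
|---|---|---|---|
| $X\to\bullet XX$ | right $X$ | $X\to\bullet XX$ | $\omega$ |
| $X\to\bullet XX$ | left $X$ | $X\to\bullet XX$ | $\omega'$ |
| $X\to\bullet XX$ | left $X$ | $X\to\mathtt 1$ | $\omega_1$ |
| $X\to\bullet XX$ | left $X$ | $X\to\mathtt bY_+$ | $\omega_2$ |
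| $Y_+\to\mathtt aY_+$ | $Y_+$ | $Y_+\to\mathtt aY_+$ | $\omega_3$ |

The treebank consists of the closed rule $S\to{\vdash}X$ and the other 18 fragments wrapped. Its fragments without $\dagger$ or $\ddagger$ are exactly these 14 rules and 5 pairs. Our sentences avoid $\dagger$ and $\ddagger$. They are in prefix notation, so a parse is determined by choosing one sign at each occurrence of $\mathtt b$.

Fix any positive rational probabilities. Constants below may depend on them. The *activity* of a pair is its probability divided by the probabilities of its two rules. All we know about the five activities is that they are positive.

The plan is to make the log-probability of a parse approximate a prescribed quadratic form in its signs.

**Probabilities as matrix products.** A *matching* of a subtree $t$ is a set of occurrences of pairs in $t$ that share no rule. Let $Z(t)$ be the sum, over all matchings, of the product of their activities. The probability of a parse is its $Z$ times the product of the probabilities of its rules.

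Let $Z^\circ(t)$ be the part of $Z(t)$ in which the top rule is unmatched. If the top rule is $X\to\bullet XX$, define the **field** of $t$ to be $\omega'Z^\circ(t)/Z(t)$. The field is $\omega_1$ for the top rule $X\to\mathtt 1$, it is $\omega_2$ for $X\to\mathtt bY_+$, and it is 0 otherwise.

A **path** is a sequence of $\ell$ rules $X\to\bullet XX$, each at the right child of the previous one, with $X\to\mathtt 0$ at the last right child. Suppose its left subtrees $t_1,\dots,t_\ell$ have fields $h_1,\dots,h_\ell$. The top rule is unmatched, matched to the left, or matched to the right. Induction on $\ell$ therefore gives

$$Z=K(h_1,\dots,h_\ell)\prod_jZ(t_j),\qquad Z^\circ=K(h_2,\dots,h_\ell)\prod_jZ(t_j),\tag{4}$$

where

$$K(h_1,\dots,h_\ell)=\bigl(T(h_1)\cdots T(h_\ell)\bigr)_{11},\qquad T(h)=\begin{pmatrix}1+h&\omega\\1&0\end{pmatrix}.$$

For $h\ge0$, the matrix $T(h)$ is primitive and has determinant $-\omega$. If $\mu$ is its positive eigenvalue, then

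$$(T(h)/\mu)^k=\Pi+(-\lambda)^k(I-\Pi),\qquad \lambda=\omega/\mu^2\in(0,1),\tag{5}$$

where $\Pi$ is a rank-one projection with positive entries. Its trace is 1, so $0<\Pi_{11}<1$.

From now on $\mu,\lambda,\Pi$ refer to $T(0)$. Put $h_*=\omega'/\mu$, and let $\mu_*,\lambda_*,\Pi^*$ refer to $T(h_*)$. Put $\gamma=\lambda_*^2$ and $J=\mathrm{diag}(1,0)$.

**A hard quadratic form.**

**Lemma 5.** *From a PARTITION instance one can compute in polynomial time a set of $3n$ positive integer positions of size $O(n)$, amplitudes $b_s$ in a fixed interval $[1,C]$, a number $Q_1$, and an $\epsilon>0$ with $\log(1/\epsilon)$ polynomially bounded, with the following property. The minimum of*

$$Q(z)=\sum_{s,t}\gamma^{|s-t|}b_sb_tz_sz_t\qquad(z_s=\pm1)$$

*equals $Q_1$ for a Yes instance, and is at least $Q_1+\epsilon^2$ for a No instance.*

Here and below, computing a real number means computing any polynomial number of its bits.

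*Proof.* The $i$th *triple* occupies positions $\Lambda i-1,\Lambda i,\Lambda i+1$, where $\Lambda\ge3$ is a constant integer. Begin with amplitudes $2,\ 2(\gamma+\gamma^{-1}),\ 2$ in every triple. Call a triple *neutral* if its signs are $(\zeta_i,-\zeta_i,\zeta_i)$.

Up to a constant, the terms of $Q$ inside a triple with signs $z_1,z_2,z_3$ sum to

$$8\bigl((1+\gamma^2)(z_1z_2+z_2z_3)+\gamma^2z_1z_3\bigr).$$

Both neutral patterns minimize this, and every other pattern gives at least 16 more. The terms between triples $i<j$ sum to $2E_iA_j$, where

$$E_i=\sum_{s\in\text{triple }i}\gamma^{-s}b_sz_s,\qquad A_j=\sum_{s\in\text{triple }j}\gamma^{s}b_sz_s.$$

Both sums vanish on a neutral triple. In general $|2E_iA_j|=O(\gamma^{\Lambda(j-i)})$, so we can fix $\Lambda$ such that $\sum_{j>i}|2E_iA_j|\le8$ always holds. Then $Q$ takes a single value $Q_0$ when all triples are neutral, and is at least $Q_0+8$ otherwise.

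Now change the two outer amplitudes of each triple so that its neutral patterns give $E_i=A_i=\epsilon a_i\zeta_i$. This is a $2\times2$ linear system with determinant $\gamma^2-\gamma^{-2}\ne0$, and the changes are $O(\epsilon a_i\gamma^{-\Lambda n})$. Choose $\epsilon\le1$, with polynomially many bits, so small that no amplitude and no value of $Q$ changes by more than 1.

If all triples are neutral, we now have

$$Q(z)=Q_1+\epsilon^2\Bigl(\sum_ia_i\zeta_i\Bigr)^2,$$

where $Q_1\le Q_0+1$ does not depend on the signs. Otherwise $Q(z)\ge Q_0+7$. ∎

**Tuning by the sentence.** We need to realize real parameters to exponential precision with strings of polynomial length.

**Lemma 6.** *Let $u_1,u_2,\ldots$ be positive reals, computable in polynomial time, with $u_k=\Theta(\nu^k)$ for some $0<\nu<1$. Given $\rho\ge0$ and $N$, one can find, in time polynomial in $\rho+N$, a list of $O(\rho+N)$ indices, each $O(N)$, whose values $u_k$ sum to within $2^{-N}$ of $\rho$.*

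*Proof.* Work with sufficiently accurate rational approximations. Subtract $u_1$ from $\rho$ as often as possible, then $u_2$, and so on. After round $k$ the remainder is below $u_k$, so round $k+1$ needs $O(1)$ subtractions. Stop after $O(N)$ rounds. ∎

The **tail** of an occurrence of $\mathtt b$ is the string derived from the $Y_\pm$ next to it. No pair joins a tail to the rest of the parse. A tail therefore changes no field, and it multiplies the probability by a factor that depends only on the sign at its own $\mathtt b$. Its *bias* is the logarithm of the factor for $+$ divided by the factor for $-$.

**Lemma 7.** *Given a real $\rho$ and $N$, one can construct a tail with bias within $2^{-N}$ of $\rho$, in time polynomial in $|\rho|+N$.*

*Proof.* Form the tail from blocks $\mathtt a^k\mathtt c$ and $\mathtt f\mathtt a^k\mathtt c\mathtt f$, followed by $\mathtt d$. Their contributions to the bias add up, and $\mathtt d$ contributes a constant. The block $\mathtt a^k\mathtt c$ contributes

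$$r_k=c_1k+c_2+\log K_k,$$

where $c_1,c_2$ are constants, $K_0=K_1=1$ and $K_{k+1}=K_k+\omega_3K_{k-1}$. The block $\mathtt f\mathtt a^k\mathtt c\mathtt f$ contributes exactly $-r_k$, because both parses use each of the two $\mathtt f$-rules once.

The recurrence gives $K_{k+1}K_{k-1}-K_k^2=-(-\omega_3)^k$. So for odd $k$, four blocks realize either sign of

$$r_{k+1}+r_{k-1}-2r_k=\log\bigl(1+\omega_3^k/K_k^2\bigr).$$

By (5), with $\omega_3$ in place of $\omega$, this is $\Theta(\nu^k)$ for some $0<\nu<1$. Apply Lemma 6 to the odd indices. ∎

A **stalk** is a path whose left subtrees are the rules $X\to\mathtt 0$ or $X\to\mathtt 1$, except for the last one, which derives a $\mathtt b$ and its tail. Its field is $h^+$ or $h^-$, according to the sign chosen there.

**Lemma 8.** *Given amplitudes $b_s\in[1,C]$ and a large $N$, one can construct in polynomial time a number $\delta$ with $2^{-\mathrm{poly}(N)}\le\delta=O(2^{-N})$, and one stalk for each $s$, such that*

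$$h_s^\pm=h_*+O(2^{-N}),\qquad \tfrac12(h_s^+-h_s^-)=\delta b_s\bigl(1+O(2^{-N})\bigr).$$

*Proof.* Two leaves $\mathtt 1$ at distance $k$ give the normalized matrix

$$B_k=T(\omega_1)T(0)^{k-1}T(\omega_1)/\mu^{k+1}.$$

We have $\Pi B_k\Pi=\varphi_k\Pi$, where $\varphi_k=\mathrm{tr}(\Pi B_k)>0$. Since $T(\omega_1)=T(0)+\omega_1J$ and $T(0)$ commutes with $\Pi$, equation (5) gives

$$\varphi_k=\varphi+(-\lambda)^{k-1}\frac{\omega_1^2\,\Pi_{11}(1-\Pi_{11})}{\mu^2},\qquad \varphi=\Bigl(1+\frac{\omega_1\Pi_{11}}\mu\Bigr)^2.$$

So for even $k$, the number $u_k=-2\log(\varphi_k/\varphi)$ is positive and $\Theta(\lambda^k)$. For each $s$, Lemma 6 gives even indices $k_1,\dots,k_q=O(N)$ with

$$u_{k_1}+\dots+u_{k_q}=\log b_s+O(2^{-N}).$$

By padding the lists with a sufficiently large even index of size $O(N)$, we may use the same $q=O(N)$ for every $s$.

Build the stalk from these $q$ groups of leaves, with at least $L$ leaves $\mathtt 0$ before, between and after them, and then the final $\mathtt b$. Choose $L=O(N)$ so that $(q+1)\lambda^L\le2^{-N}$. Lengthen the last run of zeros so that all stalks have the same even length $\ell=O(N^2)$.

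Let $M$ be the product of the first $\ell-1$ matrices of the stalk. By (5), each normalized run of at least $L$ zeros equals $\Pi$ entrywise up to a factor $1+O(\lambda^L)$. All the matrices are non-negative, so entrywise

$$M=\mu^{\ell-1}\varphi_{k_1}\cdots\varphi_{k_q}\,\Pi\,\bigl(1+O(2^{-N})\bigr).$$

Put $v_+=(1+\omega_2,1)^{\mathsf T}$ and $v_-=(1,1)^{\mathsf T}$. By (4), $h^\pm=\omega'(Mv_\pm)_2/(Mv_\pm)_1$. The columns of $\Pi$ are proportional to $(\mu,1)^{\mathsf T}$, which proves the first estimate. For the second, $\det M=-\omega^{\ell-1}$ gives

$$h^+-h^-=\frac{\omega'\omega_2\,\omega^{\ell-1}}{(Mv_+)_1(Mv_-)_1}
=\frac{\omega'\omega_2\,\lambda^{\ell-1}\varphi^{-2q}}{(\Pi v_+)_1(\Pi v_-)_1}\;b_s\bigl(1+O(2^{-N})\bigr).$$

Define $2\delta$ as the last fraction, which is the same for all $s$. The lower bound on $\delta$ follows from this formula, and the upper bound from the first estimate. ∎

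**Reduction.** Apply Lemma 5, and then Lemma 8 with an $N$ to be chosen below. Under $S\to{\vdash}X$ place one main path of length $R=O(n+N)$. For each position $s$, attach stalk $s$ as the left subtree of node $L'+2s$. Here $L'=O(N)$ satisfies $\lambda_*^{L'}\le2^{-N}$, and at least $L'$ nodes follow the last stalk. At every other node attach a path of $L$ leaves $\mathtt 0$, whose field is $h_*+O(2^{-N})$.

The sentence is the yield of this tree. For now every tail is just $\mathtt d$. The parses of the sentence correspond to the sign vectors $z$.

**Deriving the probabilities.** Write the field of stalk $s$ as $\bar h_s+\eta_sz_s$, so that $\eta_s=\delta b_s(1+O(2^{-N}))$. By (4), $P(z)$ is the polynomial $K$ of the main path times factors that each depend on at most one sign. The logarithms of these other factors are affine in $z$.

The polynomial $K$ is multilinear in the quantities $1+h_j\ge1$ and has non-negative coefficients. Let $\bar K$ be its value at the mean fields. Then

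$$K/\bar K=\sum_{I}m_I\prod_{s\in I}\eta_sz_s,$$

where $m_I\in[0,1]$ is the mixed derivative in the fields indexed by $I$, divided by $\bar K$. Since $\sum_s\eta_s=O(n\delta)$, taking logarithms gives, for small $n\delta$,

$$\log K=\text{const}+\sum_sm_s\eta_sz_s+\sum_{s<t}(m_{st}-m_sm_t)\eta_s\eta_tz_sz_t+O(n^3\delta^3).$$

Differentiating in a field replaces the corresponding matrix by $J$. Replacing all remaining matrices by $T(h_*)$ changes each product by a factor $1+O(R2^{-N})$. Applying (5), we obtain, up to errors $O(R2^{-N})$,

$$m_s=\frac{\Pi^*_{11}}{\mu_*},\qquad m_{st}=\frac{\Pi^*_{11}}{\mu_*^2}\Bigl(\Pi^*_{11}+(-\lambda_*)^{2|s-t|-1}(1-\Pi^*_{11})\Bigr).$$

Therefore

$$m_{st}-m_sm_t=-2\theta\gamma^{|s-t|}+O(R2^{-N}),\qquad\theta=\frac{\Pi^*_{11}(1-\Pi^*_{11})}{2\lambda_*\mu_*^2}>0.$$

The sign of this interaction is the same for every choice of probabilities. Collecting terms,

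$$\log P(z)=\text{const}+\sum_s\rho_sz_s-\theta\delta^2Q(z)+O(\delta^2n^3R2^{-N}),$$

where the coefficients $\rho_s$ are computable and polynomially bounded.

Choose $N$ so that the error term is at most $\theta\delta^2\epsilon^2/20$ in absolute value. Then use Lemma 7 to choose tails that make $\sum_s|\rho_s|\le\theta\delta^2\epsilon^2/20$. Changing tail $s$ affects only $\rho_s$ and the constant, so the other estimates remain valid. For some $C_0$ and all $z$, we now have

$$\bigl|\log P(z)-C_0+\theta\delta^2Q(z)\bigr|\le\tfrac1{10}\theta\delta^2\epsilon^2.\tag{6}$$

Pick any sign vector $z^\circ$, and put $\tilde C=\log P(z^\circ)+\theta\delta^2Q(z^\circ)$. As the threshold take a rational $p$ with

$$\bigl|\log p-\tilde C+\theta\delta^2(Q_1+\epsilon^2/2)\bigr|\le\tfrac1{10}\theta\delta^2\epsilon^2.$$

**Polynomiality of the reduction.** Since $R=O(n+N)$, it suffices to take $N=O(\log n+\log(1/\epsilon)+1)$. Thus $\log(1/\delta)$, the lengths of the stalks and tails, and the length of $p$ are polynomial. All reals used arise from rationals and fixed algebraic numbers by arithmetic, logarithms and exponentials, and are needed only to polynomially many bits.

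**The reduction preserves answers.** By (6) at $z^\circ$, we have $\log p=C_0-\theta\delta^2(Q_1+\tau\epsilon^2)$ for some $\tau\in[0.3,0.7]$.

*Yes.* Some $z$ has $Q(z)=Q_1$. By (6), $\log P(z)\ge C_0-\theta\delta^2(Q_1+0.1\epsilon^2)>\log p$.

*No.* Every $z$ has $Q(z)\ge Q_1+\epsilon^2$. By (6), $\log P(z)\le C_0-\theta\delta^2(Q_1+0.9\epsilon^2)<\log p$.

Hence MPP($G$) is NP-complete. A sentence is a special word-graph, so MPPWG($G$) is NP-complete too. This proves Theorem 3. ∎

### 3.5 MPS under a stochastic context-free grammar

**Corollary 9.** *There is a context-free grammar with 19 productions for which MPS is NP-complete under every assignment of positive rational probabilities.*

*Proof.* In the 14 rules and 5 pairs, replace $\mathtt bY_\pm$ by $\mathtt b_\pm Y_\pm$, using two new terminals. In the sentence of the reduction, replace each $\mathtt b$ by the set $\{\mathtt b_+,\mathtt b_-\}$. The sentences of this word-graph correspond to the sign vectors, and each has one parse.

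Now erase the internal nodes of the five pairs, as in Sima'an (1996, §3.3). This gives 19 distinct productions and preserves the derivations. So the sentence for $z$ has probability $P(z)$. Section 3.4 used only the positivity of the 19 rational weights, and it applies unchanged. ∎

## 4 Conclusion and discussion

Exact disambiguation under fixed DOP grammars is as varied as NP optimization itself, even when all trees are right-linear and only one frequency changes. Unless P = NP, there is no division into polynomial and NP-complete grammars. Under the same assumption, Corollary 2 shows that neither the tractable treebanks nor the intractable ones can be recursively enumerated. Every effectively checkable sufficient condition for tractability must therefore miss some tractable treebanks.

The two theorems also separate the roles of the trees and of their probabilities. In Theorem 1 the trees are fixed and a single count determines the complexity. In Theorem 3 the trees alone force hardness. For that treebank, no estimator that gives every fragment a positive rational probability makes the MPP problem polynomial, unless P = NP. To escape this, one must discard fragments, change the objective or accept approximation.

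The results have limits. Both treebanks are artificial, and competing parses in the reductions differ by exponentially small relative amounts. We prove nothing about approximate disambiguation, typical sentences or any existing corpus. Theorem 1 also does not cover MPS, where a word-graph can restrict the annotation and so pose a harder problem than the one encoded. We do not know which degrees occur for MPS, or whether Theorem 3 has an analogue for right-linear treebanks.
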